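# Deciding Set Constraints with Comprehensions, Products and Restricted Cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohamed et al. gave a decision procedure for constraints over finite relations with Cartesian product and a restricted filter operator. They left cardinality and nested sets to future work. We extend their theorem in both directions. We assume that element constraints are decidable, that filter predicates use sets only in membership tests on variables, and that cardinalities are kept apart from filter predicates and element constraints. Satisfiability then remains decidable with arbitrary Presburger constraints on the cardinalities of unary sets, together with upper bounds, disequalities and congruences on the cardinalities of relations of any arity. The upper bounds may be linear terms in unary cardinalities. Sets may be nested, provided predicates do not look inside set-valued elements. The problem is in 2-NEXPTIME when element constraints are in NP. If some element sort can be infinite, the problem is 2-NEXPTIME-hard and the fragment is maximal: every Presburger predicate on cardinalities is either definable in it or makes it undecidable.

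## I. Introduction

Database queries, access policies and system requirements often restrict both the contents and the sizes of finite relations. For a set $E$ of events and a set $A$ of alarms, one may require that few pairs of events are close in time:
$$\big|\,\sigma(\lambda x\,y.\ \mathit{time}(x)<\mathit{time}(y)\le \mathit{time}(x)+30,\ E\times E)\,\big|\ \le\ 2|A| \qquad\text{and}\qquad |E|=3|A|+100 .$$
Here $\sigma(p,s)$ is the set of tuples of $s$ that satisfy $p$.

Mohamed et al. [1] proved satisfiability decidable for a language $\mathcal F$ with Boolean set operators, product and $\sigma$, whenever the element constraints are decidable. The language has no cardinalities, no nested sets, and no set terms inside predicates. Cardinality cannot be added freely, because $|A\times B|=|A|\cdot|B|$ leads to Hilbert's tenth problem [2]. We determine which Presburger constraints on cardinalities can be added.

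Throughout, predicates use sets only in membership tests on variables, and cardinalities are kept apart from predicates and element constraints. Our **contributions** are:

1. A decision procedure, under the hypotheses of [1] on elements, for an extension $\mathcal F^{\#}$ of $\mathcal F$. It allows all Presburger constraints on the sizes of unary sets. On the sizes of arbitrary relations it allows disequalities, congruences, and upper bounds linear in the sizes of unary sets (Theorem 1).
2. An extension to nested sets, when predicates do not look inside set-valued elements (Corollary 1).
3. A dichotomy, for element theories that admit an infinite sort: each Presburger predicate on cardinalities is definable in $\mathcal F^{\#}$ or makes it undecidable (Theorem 2).
4. A proof that $\mathcal F^{\#}$ is 2-NEXPTIME-complete when element constraints are in NP and admit an infinite sort (Theorem 3).

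The main tool is a bound on the minimal solutions of certain polynomial systems in Boolean variables (Proposition 1). The bound does not depend on the number of variables.

### A. Related Work

Sets with cardinalities but without products have well-developed decision procedures [3], [4], [5]. Alberti et al. [6] and Raya and Kunčak [7] also count unary sets defined by formulas of a background theory.

Besides [1], the closest result we know is that of Wies et al. [8]. They combine the Bernays–Schönfinkel–Ramsey class with Presburger constraints on its unary predicates. This corresponds to the case of Theorem 1 in which elements carry only equality and only unary sets are counted.

Raya et al. [9] study linear systems extended with inequalities between a variable and a power of another. A recent preprint [10] proves NEXPTIME-completeness for linear systems with inequalities $x\le yz$, and for a related logic of images of products. Those inequalities bound products from below. Neither work counts filtered relations. Cantone and Ursino [11] prove NEXPTIME-completeness of unsorted Boolean set theory with product, without cardinalities. Cristiá and Rossi [12] decide an acyclic class of alternating bounded quantifiers. Proposition 5 shows that acyclic alternation cannot be added to $\mathcal F^{\#}$.

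Several steps of our proof adapt known ideas. Lemma 2 follows Tardos and Barrington's argument on the modular degree of the OR function [13]. Lemma 3 uses the one-dimensional case of Steinitz's rearrangement lemma. Lemma 4 uses the familiar fact that random sampling thins out edges faster than vertices [14]. Lemma 5 is a form of the preservation of universal sentences in substructures.

## II. Formal Preliminaries

We fix a many-sorted *element theory* $\mathbb T$ and a class of its formulas, called *element atoms*. The class contains the equalities $x\approx y$ and is closed under substituting variables for variables. Atoms may be complex: a set-free filter predicate applied to variables can be taken as one atom. An *element constraint* is an element atom or its negation. The domains of the sorts are nonempty and pairwise disjoint. We say that $\mathbb T$ *admits an infinite sort* if some sort is infinite in some model of $\mathbb T$.

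We write $[t]$ for $\{1,\dots,t\}$ when $t$ is a number.

### A. A Theory of Finite Relations with Cardinality

For element sorts $\varepsilon_1,\dots,\varepsilon_k$ with $k\ge1$, the sort $\mathsf{Rel}(\varepsilon_1,\dots,\varepsilon_k)$ consists of the finite sets of $k$-tuples. Its terms have *arity* $k$, and are *unary* if $k=1$. An element sort may be a record sort of $\mathbb T$, so a table of records is unary.

We use set variables $X$, tuples $\bar x$ of element variables, and *counters* $u_j$ ranging over $\mathbb N$. Set terms $s$, predicates $p$, cardinality terms $\ell$ and formulas $\varphi$ are the well-sorted expressions of the grammar
$$
\begin{aligned}
s&::=X\mid\emptyset\mid\{\bar x\}\mid s\sqcup s\mid s\sqcap s\mid s\setminus s\mid s\times s\mid\sigma(\lambda\bar x.\,p,\ s)\\
p&::=\text{element atom}\mid \bar x\in s\mid\neg p\mid p\wedge p\\
\ell&::=c+\textstyle\sum_i a_i\,|s_i|+\sum_j b_j\,u_j\\
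\varphi&::=p\mid s\approx s\mid s\not\approx s\mid \ell\le0\mid\ell\ne0\mid\ell\equiv_M0\mid\varphi\wedge\varphi\mid\varphi\vee\varphi .
\end{aligned}
$$
The integers $c,a_i,b_j$ and the moduli $M\ge1$ are written in binary. Product concatenates tuples. Formulas are in negation normal form, and the size $\|\varphi\|$ includes sort declarations.

The grammar builds in two restrictions.

- **(R1)** Predicates use set terms only in membership tests, and tuples consist of variables.
- **(R2)** Counters and cardinalities do not occur in predicates, in element atoms or in tuples.

Compound element terms outside predicates can be named by fresh variables. The grammar therefore covers the language $\mathcal F$ of [1].

We write $s\sqsubseteq t$ for $s\approx s\sqcap t$. Following [1], we write $\forall\bar x\in s.\,p$ for $\sigma(\lambda\bar x.\,p,s)\approx s$, and read consecutive universal quantifiers as one quantifier over a product.

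### B. A Search Procedure

A *candidate* of size $N$ for $\varphi$ consists of:

- at most $N$ fresh element variables, called *names*;
- a name for each free element variable, a set of tuples of names for each set variable, and a number at most $N$ for each counter;
- a truth value for each instance over the names of each element atom of $\varphi$.

These data suffice to evaluate $\varphi$, with set terms denoting sets of tuples of names. Let $\mathsf E$ contain the element constraints given by the chosen truth values, and the disequalities between distinct names of the same sort. The candidate is *accepted* if $\varphi$ evaluates to true and $\mathsf E$ is satisfiable in $\mathbb T$.

The procedure looks for an accepted candidate. The difficulty is to know when it may stop.

## III. Decidability of Restricted Cardinality

We impose two conditions.

**Condition A.** It is decidable whether a finite set of element constraints is satisfiable in $\mathbb T$.

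**Condition B.** In each inequality $\ell\le0$, every $|s_i|$ with $s_i$ of arity at least two has a coefficient $a_i\ge0$.

Condition A corresponds to Conditions 2 and 3 of [1]. Let $\mathcal F^{\#}$ be the set of formulas of our grammar that satisfy Condition B.

Condition B does not restrict disequalities or congruences. In particular, $|s|\ge c$ for a constant $c$ is available in every arity, as a conjunction of disequalities. By quantifier elimination, so is every Presburger formula in counters and cardinalities of unary terms.

**Theorem 1.** *Under Condition A, the satisfiability of $\mathcal F^{\#}$-formulas is decidable. Every satisfiable $\varphi\in\mathcal F^{\#}$ has a model whose sets involve at most $2^{2^{\mathrm{poly}(\|\varphi\|)}}$ elements.*

### A. Termination

We will shrink a model by keeping a subset $U$ of its elements. Cardinalities then become polynomials in the indicator vector of $U$. We first study such polynomials on their own.

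Let $V$ be a finite set. Every function $f:2^V\to\mathbb Z$ has a unique expansion
$$f(U)=\sum_{e\subseteq U}\hat f(e),\qquad \hat f(e)\in\mathbb Z.$$
Its *degree* is the largest $|e|$ with $\hat f(e)\ne0$, and its *height* is $\max_e|\hat f(e)|$. We call $f$ *superlinear* if $\hat f(e)\ge0$ whenever $|e|\ge2$. In that case its *nonlinear mass* is $\sum_{|e|\ge2}\hat f(e)$.

**Definition 1.** Let $n\ge2$. An *$n$-system* on $V$ is a list of at most $n$ conditions on $U\subseteq V$. Each uses a function $f$ of degree at most $n$, and is either

- an *inequality* $f(U)\le0$ with $f$ superlinear, or
- a *side condition* $f(U)\ne0$ or $f(U)\equiv_M0$, with $M\le2^n$.

The system has *height at most $H$* if all its inequalities do. It is *rigid* if $V$ is a solution and no proper subset of $V$ is.

Let $Z,B_1,\dots,B_t$ be pairwise disjoint subsets of $V$, where the *blocks* $B_i$ are nonempty. Write $B_J=\bigcup_{i\in J}B_i$. The corresponding *contraction* of a system replaces each $f$ by
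$$f'(J)=f(Z\cup B_J),\qquad J\subseteq[t].$$
It is a *$\beta$-contraction* if $Z$ and the blocks cover $V$ and each has at most $\beta$ elements. To *fix* $Z$ is to take the singletons of $V\setminus Z$ as blocks.

**Lemma 1.** *A contraction of an $n$-system is an $n$-system. A $\beta$-contraction of a rigid system of height at most $H$ is rigid and has height at most $H((n+1)\beta+1)^n$. It also satisfies $|V|+1\le(\beta+1)(t+1)$.*

*Proof.* The coefficient $\hat f'(J)$ is the sum of $\hat f(e)$ over those $e\subseteq Z\cup B_J$ that meet every $B_i$ with $i\in J$. Such sets have $|e|\ge|J|$, so the degree bound and superlinearity are preserved.

In a $\beta$-contraction with $|J|\le n$, the set $Z\cup B_J$ has at most $((n+1)\beta+1)^n$ subsets of size at most $n$. This gives the height bound. Moreover, $Z\cup B_J=V$ exactly when $J=[t]$, which gives rigidity. Finally, $|V|\le\beta(t+1)$. ∎

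Define
$$t_0=n^2+1,\qquad t_{i+1}=n\,2^n\,t_i^{\,n+1},\qquad L=t_{n^2}.$$
The next lemma handles side conditions. It is proved in Appendix A.

**Lemma 2.** *Consider an $n$-system on $V$ without inequalities.*

1. *If $\emptyset$ is a solution and $|V|\ge L$, then there is a nonempty solution.*
2. *Every solution contains a solution with fewer than $L$ elements.*

A linear inequality can be removed by grouping elements.

**Lemma 3.** *Let $f$ have degree at most one and height at most $H$, where $H\ge1$. If $f(V)\le0$, then some $(2H+1)$-contraction satisfies $f'(J)\le0$ for every $J$.*

*Proof.* Write $f(U)=c+\sum_{v\in U}a(v)$. Consider the family consisting of $c$, the numbers $a(v)$ for $v\in V$, and $-f(V)$ copies of $1$. Its members lie in $[-H,H]$ and sum to zero.

Any such family can be ordered so that all partial sums lie in $[-H,H]$. Continue with a nonpositive member when the current sum is nonnegative, and with a positive member otherwise. If there are more than $2H+1$ members, two of the first $2H+2$ partial sums coincide. This gives a nonempty zero-sum part with at most $2H+1$ members. Removing it and repeating, we partition the family into zero-sum parts of at most that size.

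Let $Z$ be the set of elements $v$ in the part that contains $c$. Let the blocks be the nonempty sets of elements in the other parts. Then $f(Z)\le0$, and $\sum_{v\in B}a(v)\le0$ for each block $B$. ∎

The central step is that a rigid system has an inequality that is nearly linear.

**Lemma 4.** *Consider a rigid $n$-system of height at most $H$, where $H\ge1$. Suppose that it has at least one inequality and that $\emptyset$ satisfies its side conditions. Then some inequality has nonlinear mass less than $12nL^2H(2H+1)^n$.*

*Proof.* Put $\gamma=2nL^2$ and $\Delta=H(2H+1)^n$. Split the function of each inequality into its constant, linear and nonlinear parts:
$$f_j(U)=c_j+a_j(U)+q_j(U).$$
Suppose, for a contradiction, that every mass $Q_j=q_j(V)$ is at least $6\gamma\Delta$. Since $f_j(V)\le0$, we have $a_j(V)\le H-Q_j$.

Call $(a_j(\{v\}))_j$ the *type* of $v$. There are at most $(2H+1)^n$ types. Divide the elements of each type into groups of size $\gamma$, leaving fewer than $\gamma$ of them over. Colour each group by a uniformly random bijection with $[\gamma]$, independently of the other groups. Let $B_i$ be the set of elements of colour $i$.

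The leftover elements contribute at most $\gamma\Delta$ in absolute value to $a_j(V)$. Each $B_i$ has exactly one element from each group. Hence, for every colouring,
$$a_j(B_i)\ \le\ \frac{H-Q_j+\gamma\Delta}{\gamma}\ \le\ 2\Delta-\frac{Q_j}{\gamma}\ <\ 0. \tag{1}$$
In particular, every $B_i$ is nonempty.

Let $W=B_1\cup\dots\cup B_L$. Two distinct elements both lie in $W$ with probability at most $(L/\gamma)^2$. For elements of the same group this holds because $\frac{L(L-1)}{\gamma(\gamma-1)}\le(L/\gamma)^2$. The coefficients of $q_j$ are nonnegative and belong to sets of at least two elements. So the expectation of $\sum_j q_j(W)/Q_j$ is at most $n(L/\gamma)^2=1/(2\gamma)$. Choose a colouring with
$$q_j(W)\le \frac{Q_j}{2\gamma}\qquad\text{for all }j. \tag{2}$$

Let $J\subseteq[L]$ be nonempty. By (1), (2) and the monotonicity of $q_j$,
$$f_j(B_J)\ \le\ H+\Big(2\Delta-\frac{Q_j}{\gamma}\Big)+\frac{Q_j}{2\gamma}\ \le\ 3\Delta-\frac{Q_j}{2\gamma}\ \le\ 0 .$$
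Thus every such $B_J$ satisfies all the inequalities.

Now contract the side conditions, with $Z=\emptyset$ and blocks $B_1,\dots,B_L$. By Lemma 2(1), some $B_J$ with $J\ne\emptyset$ satisfies them too. This solution misses $B_\gamma$, because $\gamma>L$. That contradicts rigidity. ∎

Define
$$\beta(H)=12n^2H^3(2H+1)^n,\qquad H_0=L,\qquad H_{i+1}=H_i\big((n+1)\beta(H_i)+1\big)^n,$$
and let $N(n)=H_{3n}$. We have $2^n\le L\le2^{2^{O(n^2\log n)}}$ and $H_{i+1}\le H_i^{O(n^2)}$. Therefore $N(n)\le2^{2^{O(n^2\log n)}}$.

**Proposition 1.** *Every solution of an $n$-system of height at most $2^n$ contains a solution with fewer than $N(n)$ elements.*

*Proof.* Restrict the system to a minimal solution $V$ inside the given one. The result is rigid and has height at most $H_0$. While an inequality remains, perform the following three contractions. In each, $H=H_i\ge L$ is the current height bound, where $i$ counts the contractions made so far.

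1. By Lemma 2(2), some set of fewer than $L$ elements satisfies the side conditions. Fix it. Now $\emptyset$ satisfies the side conditions.
2. By Lemma 4, some inequality $f\le0$ has nonlinear mass less than $\beta(H)/n$. The sets $e$ with $|e|\ge2$ and $\hat f(e)\ne0$ therefore cover at most $\beta(H)$ elements. Fix these. Now $f$ has degree at most one.
3. Contract by Lemma 3. The inequality now holds for every subset, so we can delete it without losing rigidity.

Each step is a $\beta(H_i)$-contraction. By Lemma 1, it preserves rigidity and yields height at most $H_{i+1}$.

After $r\le3n$ contractions no inequality remains. By Lemma 2(2) and rigidity, fewer than $L$ elements remain. Since $\beta(H_i)+1\le H_{i+1}/H_i$, Lemma 1 gives
$$|V|+1\ \le\ L\cdot H_r/H_0\ \le\ N(n).\qquad∎$$

Given $\varphi\in\mathcal F^{\#}$, let $k\ge1$ bound the arities of its set terms. Choose $n\ge\max(2,k)$ larger than the number of its cardinality constraints, and such that $2^n$ is at least

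- every modulus,
- $(k+1)\|\varphi\|$, and
- $k^k\big(|c|+\sum|a_i|+\sum|b_j|\big)$ for each cardinality term.

Both $k$ and $n$ can be taken polynomial in $\|\varphi\|$. The procedure examines the candidates of size $N(n)$ and answers $\mathsf{sat}$ exactly when one is accepted. There are finitely many up to renaming, so it terminates under Condition A.

### B. Soundness

**Proposition 2.** *A formula with an accepted candidate is satisfiable.*

*Proof.* Take a model of $\mathsf E$. It maps the names injectively to elements. Interpret the element and set variables through this map, and the counters as in the candidate. By simultaneous induction, each set term denotes the image of its value in the candidate, and each predicate keeps its truth value. Injectivity preserves cardinalities, so $\varphi$ holds. ∎

### C. Completeness

For a set $U$ of elements, let $U^*$ be the set of tuples over $U$. Given an interpretation $\mathcal I$, let $\mathcal I_U$ interpret each set variable $X$ as $\mathcal I(X)\cap U^*$ and agree with $\mathcal I$ otherwise.

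**Lemma 5.** *Suppose the free element variables of a set term $s$ and of a predicate $p$ take values in $U$. Then $\mathcal I_U(s)=\mathcal I(s)\cap U^*$, and $p$ has the same truth value in $\mathcal I_U$ as in $\mathcal I$.*

*Proof.* We use simultaneous induction, over all assignments with values in $U$. Set variables, $\emptyset$, singletons, element atoms and Boolean operators are immediate. For a product, a concatenation lies in $U^*$ exactly when both of its parts do. For $\sigma(\lambda\bar x.\,p,s)$, apply the hypothesis to $s$, and to $p$ at each tuple of $\mathcal I(s)\cap U^*$. For $\bar x\in s$, the value of $\bar x$ lies in $U^*$, so the hypothesis for $s$ suffices. ∎

**Proposition 3.** *Every satisfiable $\varphi\in\mathcal F^{\#}$ has an accepted candidate of size $N(n)$.*

*Proof.* Let $\mathcal I\models\varphi$. For each set disequality of $\varphi$ that is true in $\mathcal I$, choose a tuple witnessing it. Let $V_0$ contain the components of these tuples and the values of the free element variables. Then $|V_0|\le(k+1)\|\varphi\|$.

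For each counter $u_j$, take a set $T_j$ of $\mathcal I(u_j)$ fresh tokens. Let $V$ consist of $V_0$, the tokens, and all components of tuples in the values of the set variables of $\varphi$. For each cardinality term $\ell$, define
$$f_\ell(U)=c+\sum_i a_i\,|\mathcal I(s_i)\cap U^*|+\sum_j b_j\,|T_j\cap U|\qquad(U\subseteq V).$$
Lemma 5 with $U=V$ gives $f_\ell(V)=\mathcal I(\ell)$.

The coefficient of $e$ in $|\mathcal I(s_i)\cap U^*|$ is the number of tuples in $\mathcal I(s_i)$ whose set of components is $e$. It lies between $0$ and $k^k$, and it is zero when $|e|$ exceeds the arity of $s_i$. So $f_\ell$ has degree at most $n$ and height at most $2^n$. If $\ell$ is the term of an inequality, then $f_\ell$ is superlinear by Condition B.

Take the cardinality constraints of $\varphi$ that are true in $\mathcal I$, and replace each $\ell$ by $f_\ell(U)$. Add the inequality $|V_0|-|V_0\cap U|\le0$. This is an $n$-system of height at most $2^n$, and $V$ solves it. By Proposition 1, it has a solution $U$ with $|U|<N(n)$. The added inequality ensures $V_0\subseteq U$.

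Consider $\mathcal I_U$, with each $u_j$ reset to $|T_j\cap U|$. By Lemma 5, the predicates and set equalities of $\varphi$ that were true remain true. So do the set disequalities, whose witnesses were kept. Each $\ell$ now has the value $f_\ell(U)$, so true cardinality constraints also remain true. Since $\varphi$ is a positive combination of these constraints, it still holds. Naming the elements of $U$ other than tokens gives an accepted candidate. ∎

Propositions 2 and 3 prove Theorem 1.

In a *nested* formula, the components of a relation sort may themselves be relation sorts, to any depth, and set variables may be components of tuples. We require that a $\lambda$-bound variable of set sort occurs only as a component of a tuple. In this sense, predicates do not look inside set-valued elements. The set-free predicates of [1] meet this requirement.

**Corollary 1.** *Under Condition A, the satisfiability of nested $\mathcal F^{\#}$-formulas is decidable.*

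The proof is in Appendix B.

### D. Undecidability with Other Cardinality Constraints

We now show that Condition B omits nothing that could be added safely.

A *cardinality predicate* is a Presburger-definable set $P\subseteq\mathbb N^d$ together with a set $K\subseteq[d]$ of positions. A *$P$-atom* is a constraint $P(|s_1|,\dots,|s_d|)$, where $s_i$ may have any arity for $i\in K$ and is unary otherwise. Like all our constraints, $P$-atoms occur positively. Let $\mathbb N^K$ be the set of vectors in $\mathbb N^d$ that vanish outside $K$.

**Definition 2.** $P$ has *long gaps* if there is a vector $v\in\mathbb N^K$ such that, for every $m\in\mathbb N$, some $z\in\mathbb N^d$ satisfies
$$z+mv\in P\qquad\text{and}\qquad z+jv\notin P\ \text{ for }0\le j<m .$$

For instance, the predicates $|A|\le|R|$ and $|R|=|S|$, with $A$ unary and $R,S$ of any arity, have long gaps.

**Theorem 2.** *Let $P$ be a cardinality predicate.*

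1. *If $P$ has no long gaps, then $P$-atoms are definable in $\mathcal F^{\#}$ with fresh counters.*
2. *If $P$ has long gaps and $\mathbb T$ admits an infinite sort, then satisfiability is undecidable for conjunctions of one $P$-atom with an $\mathcal F^{\#}$-formula. This holds even if that formula counts only unary terms.*

*It is decidable whether $P$ has long gaps.*

*Proof.* (1) Let $Q=\mathbb N^d\setminus P$. For each $v\in\mathbb N^K$ there is an $m$ such that $z+mv\in Q$ whenever $z,z+v,\dots,z+(m-1)v\in Q$. Applying this repeatedly, we get
$$z+jv\in Q\ \text{ for all }j<m\quad\Longrightarrow\quad z+jv\in Q\ \text{ for all }j\in\mathbb N. \tag{3}$$
Every larger $m$ has the same property.

Presburger-definable subsets of $\mathbb N^d$ are exactly the finite unions of *linear sets* $b+\mathbb Np_1+\dots+\mathbb Np_r$ with $b,p_i\in\mathbb N^d$ [16]. Call a Presburger-definable set $G\subseteq Q$ *good* if
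$$G=(b+\Lambda)\cap(G+\mathbb N^K)$$
for some coset $b+\Lambda$ of a subgroup $\Lambda$ of $\mathbb Z^d$. We show, by induction on $r$, that each linear set $S\subseteq Q$ is covered by finitely many good sets.

Let $\Lambda=\mathbb Zp_1+\dots+\mathbb Zp_r$. The monoid $\Lambda\cap\mathbb N^K$ is generated by its minimal nonzero vectors $v_1,\dots,v_h$, which are finitely many by Dickson's lemma. Choose $m\ge1$ so that (3) holds for each $v_i$.

Write each of the finitely many vectors $\sum_i j_iv_i$ with $0\le j_i<m$ as an integer combination of $p_1,\dots,p_r$. Choose $c\in\mathbb N$ so that all coefficients used are at least $-c$, and put
$$S'=S+c\,(p_1+\dots+p_r).$$
For $x\in S'$ and $0\le j_i<m$, we have $x+\sum_i j_iv_i\in S\subseteq Q$. Applying (3) to $v_1,\dots,v_h$ in turn removes the upper bounds on the $j_i$. Hence the linear set
$$G=S'+(\Lambda\cap\mathbb N^K)$$
is contained in $Q$.

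This set is good. It lies in $b+\Lambda$. If $g\in G$, $v\in\mathbb N^K$ and $g+v\in b+\Lambda$, then $v\in\Lambda$, and so $g+v\in G$.

A point of $S\setminus S'$ uses some $p_i$ fewer than $c$ times. So $S\setminus S'$ is empty if $r=0$, and is otherwise covered by finitely many linear subsets of $S$ with $r-1$ periods. This completes the induction.

Thus $Q$ is a finite union of good sets, and $x\in P$ is a finite conjunction of conditions
$$x\notin b+\Lambda\quad\vee\quad x\in D,\qquad\text{where } D=\mathbb N^d\setminus(G+\mathbb N^K).$$
By the Smith normal form, a coset is defined by finitely many linear equations and congruences. The first disjunct is therefore a disjunction of disequalities and congruences.

The set $D$ is closed under decreasing the coordinates in $K$. So the second disjunct is expressed, with fresh counters $\bar u$, by
$$\bar u\in D\ \wedge\ \bigwedge_{i\in K}|s_i|\le u_i\ \wedge\ \bigwedge_{i\notin K}|s_i|=u_i .$$
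Both disjuncts satisfy Condition B.

(2) It is undecidable whether a sentence $\forall x\exists y\forall x'.\,\psi$ has a finite model, where $\psi$ is quantifier-free and has only relation symbols [15, Section 3.1]. Given such a sentence, read its relation symbols as set variables over a sort that can be infinite. With $A$ unary and $R$ binary, assert
$$A\not\approx\emptyset,\qquad R\sqsubseteq A\times A,\qquad \forall\langle x,y\rangle\in R\ \forall x'\in A.\ \psi,$$
$$\forall\langle x,y\rangle\in R\ \forall\langle x',y'\rangle\in R.\ (x\approx x'\to y\approx y').$$
Here $R$ is a partial function on $A$, and it is total exactly when $|R|\ge|A|$. So the sentence has a finite model if and only if these constraints can be satisfied with $|R|\ge|A|$, in which case $|R|=|A|$.

Let $v$ witness long gaps. Take fresh counters $u,z_1,\dots,z_d$, unary set variables $Z_i,C_i$, and an element variable $w$. Assert
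$$|A|=u,\qquad |Z_i|=z_i,\qquad |C_i|=v_i,\qquad w\notin A,$$
together with a quantifier-free equivalent of the Presburger formula $\forall j<u.\ z+jv\notin P$. Put $s_i=Z_i$ for $i\notin K$, and
$$s_i=(R\times C_i)\sqcup(\{\langle w,w\rangle\}\times Z_i)\qquad\text{for }i\in K.$$
The union is disjoint, so $(|s_1|,\dots,|s_d|)=z+|R|\,v$. The atom $P(|s_1|,\dots,|s_d|)$ therefore forces $|R|\ge u=|A|$. Conversely, if $|R|=|A|$, then Definition 2 supplies a suitable $z$, and the infinite sort supplies $Z_i$, $C_i$ and $w$.

For the last claim, search in parallel for a vector $v$ witnessing long gaps and for a definition of $P$ of the form obtained in (1). Each guess is checked by deciding a Presburger sentence. By (1), one of the searches succeeds. They cannot both succeed, since (2) would then contradict Theorem 1 for the theory of pure equality. ∎

Predicates with unrestricted set terms lead to undecidability [1], so (R1) cannot simply be dropped. The same is true of (R2).

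**Proposition 4.** *Let $\mathbb T$ be linear integer arithmetic. If counters may occur in element atoms, then satisfiability is undecidable, even when only unary terms are counted and filter predicates are set-free.*

*Proof.* For counters $a,b,c$ with $b\ge1$, consider the constraints
$$\forall x\in A.\ 0\le x\le a,\qquad |A|=a+1,\qquad S\sqsubseteq A,\qquad 0\in S,\qquad a\in S,\qquad |S|=c+1,$$
$$\forall x\in S\ \forall y\in A\setminus S.\ y\not\approx x+b,\qquad \forall x\in S\ \forall y\in S.\ (x<y\to x+b\le y).$$
They force $A=\{0,\dots,a\}$ and make $S$ the set of multiples of $b$ in $A$. Hence they are satisfiable exactly when $a=bc$. The case $b=0$ is linear. So we can express the solvability of polynomial equations over $\mathbb N$, which is undecidable [17]. ∎

## IV. Bounded Set Quantifiers

Theorem 1 covers formulas $\exists\bar x\in s\ \forall\bar y\in t.\ p$, where $p$ may contain membership tests: make $\bar x$ free and assert $\bar x\in s$. It also covers universal quantifiers with a budget of exceptions. The statement that all but at most $u$ tuples of $t$ satisfy $p$ is
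$$|\sigma(\lambda\bar y.\,\neg p,\ t)|\le u .$$
Here $t$ may have any arity, and $u$ may be tied to the sizes of unary sets by any Presburger formula.

Further relational operators, such as those of [19], can be bounded from above. Let $r$ be built from our set terms by union, intersection, product, join, projection, transposition and transitive closure. Then the constraints $r\sqsubseteq s$ and $|r|\le u$ reduce to $\mathcal F^{\#}$.

To see this, work bottom-up, replacing each application of a new operator by a fresh variable $X$ that is forced to contain its value. For the join of binary terms $s$ and $t$, assert
$$\forall\langle x,y\rangle\in s\ \forall\langle y',z\rangle\in t.\ (y\approx y'\to\langle x,z\rangle\in X).$$
Other joins, projection and transposition are treated in the same way. For transitive closure, assert that $X$ contains the argument and is transitive. All the operators are monotone, and their exact values satisfy these assertions. So satisfiability is preserved in both directions.

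Quantifier alternation, by contrast, cannot be added.

**Proposition 5.** *Over linear integer arithmetic, $\mathcal F^{\#}$ becomes undecidable when extended with constraints $\forall x\in A\ \exists y\in B\ \exists z\in C.\ x\approx y+z$. This holds even if the sets in these constraints are pairwise distinct variables.*

*Proof.* Such a constraint implies $|A|\le|B|\cdot|C|$, and equality is attainable for all values of $|B|$ and $|C|$. Together with $|B\times C|\le|A|$, it defines multiplication of counters. Use fresh sets for each multiplication, and apply [17]. ∎

## V. Complexity

**Theorem 3.** *If the satisfiability of sets of element constraints is in NP, then the satisfiability of $\mathcal F^{\#}$-formulas, nested or not, is in 2-NEXPTIME. If $\mathbb T$ admits an infinite sort, then it is 2-NEXPTIME-hard.*

*Proof.* A candidate of size $N(n)$ can be guessed and evaluated in time $N(n)^{\mathrm{poly}(\|\varphi\|)}$, which is doubly exponential. The same bound holds for the size of $\mathsf E$, so running the NP algorithm on $\mathsf E$ gives the upper bound. Appendix B extends it to nested formulas.

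For hardness, we use tiling. An instance consists of a finite set of tiles, horizontal and vertical compatibility relations, a corner tile, and a number $m$ in unary. The question is whether the square of side $2^{2^m}$ can be tiled with the corner tile at the origin. This is 2-NEXPTIME-hard by the usual encoding of Turing machine runs; see [15, Section 6.1]. All sets below are over a sort that can be infinite.

*Positions.* Take a unary set $Y$ with $|Y|\ge2^m$. Membership in $m$ further unary sets gives each $y\in Y$ an $m$-bit number $\mathit{num}(y)$. Assert that elements of $Y$ with equal numbers are equal. Then $\mathit{num}$ is a bijection from $Y$ to $\{0,\dots,2^m-1\}$. The conditions $\mathit{num}(y)=0$ and $\mathit{num}(y')=\mathit{num}(y)+1$ are predicates of polynomial size. Constrain an element variable $y^*$ to be the last position.

*Coordinates.* Take unary sets $A_0,\dots,A_m$, and assert
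$$|A_0|\ge2,\qquad |A_i\times A_i|\le|A_{i+1}|\quad(0\le i<m). \tag{4}$$
Then $A=A_m$ has at least $2^{2^m}$ elements, and exactly that many is possible. A binary relation $\mathit{Bit}$ gives each $a\in A$ a number $\mathit{val}(a)<2^{2^m}$, with one bit for each position.

*Quantifying over positions.* For a predicate $\chi(a,a',y)$, take a ternary set variable $R_\chi$, and write membership in it as application. For all $a,a'\in A$ and $y,y'\in Y$, assert
$$\mathit{num}(y)=0\ \to\ R_\chi(a,a',y),$$
$$\mathit{num}(y')=\mathit{num}(y)+1\ \to\ \big(R_\chi(a,a',y')\leftrightarrow R_\chi(a,a',y)\wedge\chi(a,a',y)\big).$$
Then $R_\chi(a,a',y)$ says that $\chi$ holds at all positions below $y$. So the predicate $R_\chi(a,a',y^*)\wedge\chi(a,a',y^*)$ says that $\chi$ holds at every position.

This yields predicates for $\mathit{val}(a)=0$ and $\mathit{val}(a)=\mathit{val}(a')$. It also yields one for $\mathit{val}(a')=\mathit{val}(a)+1$. That relation holds when not all bits of $a$ are $1$, and $a'$ differs from $a$ at exactly those positions below which all bits of $a$ are $1$.

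*Tiles.* Assert that $\mathit{val}$ is injective on $A$. By (4), it is then a bijection onto $\{0,\dots,2^{2^m}-1\}$. Take one binary set variable for each tile. Universal constraints over $A$ can state that these sets partition $A\times A$, place the corner tile, and respect compatibility.

The formula has polynomial size. Each of its models yields a tiling, and each tiling yields a model inside an infinite sort. ∎

The constraints (4) also show that the doubly exponential model size in Theorem 1 cannot be avoided.

## VI. Conclusion and Future Work

Under restrictions (R1) and (R2), the decidability theorem of [1] extends to exact counting of unary sets, and to upper bounds, disequalities and congruences on the sizes of all relations. It also extends to nested sets whose set-valued elements are not inspected by predicates. No further assumption on the element theory is needed. When that theory admits an infinite sort, any Presburger predicate on cardinalities not already definable causes undecidability.

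Our procedure is an exhaustive search, and we have not implemented it. A calculus in the style of [1] that creates elements on demand, and uses Proposition 1 only as a cutoff, would be a natural next step. We also leave open sets nested inside other datatypes, such as lists.

## Appendix

### A. Proof of Lemma 2

We use Chevalley's theorem [18]: if polynomials over $\mathbb F_p$ have no constant terms and their degrees sum to less than the number of variables, then they have a nonzero common zero.

(1) Let $r$ be the total number of prime factors of the moduli, counted with multiplicity. Then $r\le n^2$. We show by induction on $r$ that $|V|\ge t_r$ suffices.

If $r=0$, the congruences are trivial. Let $g$ be the product of the functions in the disequalities. It has degree at most $n^2$, and $g(\emptyset)\ne0$. If $g$ vanished on all nonempty sets, Möbius inversion would give
$$\hat g(V)=\sum_{U\subseteq V}(-1)^{|V\setminus U|}g(U)=\pm g(\emptyset)\ne0 .$$
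This is impossible, since $|V|>n^2$.

Let $r>0$ and $t=t_{r-1}$. Choose a congruence $f\equiv_M0$ and a prime $p$ dividing $M$. Since $|V|\ge t_r$, there are disjoint sets $V_1,\dots,V_t\subseteq V$ with $n2^nt^n$ elements each. We choose nonempty blocks $B_i\subseteq V_i$ in order.

Suppose $B_1,\dots,B_{i-1}$ have been chosen. For $J\subseteq[i-1]$ with $|J|<n$, and for $B\subseteq V_i$, let $f_J(B)$ be the sum of $\hat f(e)$ over those $e\subseteq B_J\cup B$ that meet $B$ and every $B_j$ with $j\in J$. There are at most $t^n$ such functions $f_J$. Each has degree at most $n$ and vanishes at $\emptyset$.

Reduce them modulo $p$, and substitute $x_v^{\,p-1}$ for the indicator of $v\in B$. The resulting polynomials have degrees summing to at most $n(p-1)t^n<|V_i|$. Let $B_i$ be the support of a nonzero common zero. Then $p$ divides every $f_J(B_i)$.

Contract the system with $Z=\emptyset$ and these blocks. The nonconstant coefficients of $f'$ are zero or among the numbers $f_J(B_i)$. Its constant coefficient is $f(\emptyset)$, which $M$ divides. So $p$ divides all coefficients, and we may replace $f'\equiv_M0$ by the equivalent condition $f'/p\equiv_{M/p}0$.

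The new system has $t_{r-1}$ elements and $r-1$ prime factors, and $\emptyset$ solves it. By induction it has a nonempty solution $J$. Then $B_J$ is a nonempty solution of the original system.

(2) Let $Z$ be a minimal solution inside the given one, and suppose $|Z|\ge L$. Replace each $f$ by the function $U\mapsto f(Z\setminus U)$ on subsets of $Z$. This substitutes $1-x$ for each indicator $x$, so degrees do not increase. The empty set solves the new system. By (1), so does some nonempty $U$. Then $Z\setminus U$ is a smaller solution of the original system, a contradiction. ∎

### B. Proof of Corollary 1

For each set sort $\tau$, add to $\mathbb T$ an element sort $\tau^\circ$ that has the same domain as $\tau$ and carries only equality. Put $\varepsilon^\circ=\varepsilon$ for the old element sorts. Call the resulting theory $\mathbb T^\circ$.

*The theory $\mathbb T^\circ$ satisfies Condition A.* Consider a set of element constraints with $m$ variables. Guess which variables of the new sorts are equal, and check the constraints on those sorts. What remains, besides constraints of $\mathbb T$, is a lower bound of at most $m$ on the size of each new sort involved.

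The sort $\mathsf{Rel}(\tau_1,\dots,\tau_k)$ has $2^{|\tau_1|\cdots|\tau_k|}$ elements if all $\tau_i$ are finite, and is infinite otherwise. Hence $\min(m,|\tau|)$ is a monotone, polynomial-time computable function of the numbers $\min(m,|\varepsilon|)$ for the old sorts $\varepsilon$ in $\tau$. Guess sufficient lower bounds on those numbers, and assert them in $\mathbb T$ by disequalities between fresh variables. This reduction preserves both decidability and membership in NP.

*Translation.* Let $\varphi$ be nested. For each free set variable $X$ of sort $\tau=\mathsf{Rel}(\tau_1,\dots,\tau_k)$, introduce an element variable $X^\circ$ of sort $\tau^\circ$. Replace $X$ by $X^\circ$ wherever it is a component of a tuple. Elsewhere, give $X$ the sort $\mathsf{Rel}(\tau_1^\circ,\dots,\tau_k^\circ)$, and change the sorts of the other set terms accordingly. Give each bound variable of sort $\tau$ the sort $\tau^\circ$. Finally, for all free set variables $X,Y$ of the same sort, conjoin
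$$(X^\circ\approx Y^\circ\wedge X\approx Y)\ \vee\ (X^\circ\not\approx Y^\circ\wedge X\not\approx Y). \tag{5}$$
The result $\varphi^\circ$ is an $\mathcal F^{\#}$-formula over $\mathbb T^\circ$ of polynomial size. An interpretation in which each $X^\circ$ has the same value as $X$ satisfies $\varphi^\circ$ exactly when it satisfies $\varphi$. So if $\varphi$ is satisfiable, so is $\varphi^\circ$.

Conversely, let $\mathcal I\models\varphi^\circ$. We define a permutation $\pi_\tau$ of the domain of each sort $\tau$, by induction on $\tau$. For old element sorts it is the identity. For $\tau=\mathsf{Rel}(\tau_1,\dots,\tau_k)$, let $\rho_\tau$ be the permutation that applies $\pi_{\tau_1},\dots,\pi_{\tau_k}$ to the components of every tuple of a set. By (5), the assignment
$$\mathcal I(X^\circ)\mapsto\rho_\tau(\mathcal I(X)),\qquad X\text{ a free variable of sort }\tau,$$
is a well-defined injection between finite subsets of the domain. Extend it to a permutation $\pi_\tau$.

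The new sorts carry only equality, so these permutations form an automorphism of the element structure. Applying it to $\mathcal I$ gives a model of $\varphi^\circ$ in which $X^\circ$ and $X$ both have the value $\rho_\tau(\mathcal I(X))$. This is a model of $\varphi$. The corollary now follows from Theorem 1 for $\mathbb T^\circ$. ∎
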